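# Towards the Speed Limit of Constant-Coefficient Bilevel Methods on Quadratics: Full Acceleration Takes Four Lower-Level Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel Alternating Gradient with Dual Correction (BAGDC) avoids inner loops by storing two lower-level vectors, a primal estimate and a multiplier. We determine how much faster a method of this kind can be. We study quadratic bilevel problems with a fixed lower-level condition number and a $\sigma$-strongly convex hyper-objective. The methods are stable linear-span iterations with constant coefficients and a bounded number of oracle calls per step. They carry $r$ lower-level vectors, and any number of upper-level vectors, between steps.

For $r\ge2$, the best dimension-free convergence factor is $1-\Theta(\sigma^{\max\{2/r,1/2\}})$. Thus BAGDC has the optimal order for two vectors, three vectors give the exponent $2/3$, and four are necessary and sufficient for Nesterov's exponent $1/2$. The lower bound combines a determinant inequality with a chain in which every link delays the method by order $\sigma^{-2/r}$ iterations. An inertial method of multipliers attains it for $r=3,4$.

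## 1 Introduction

In Bi-Level Optimization (BLO), an Upper-Level (UL) objective is minimized along the solutions of a Lower-Level (LL) problem. Its hypergradient depends on the LL solution and on the solution of an adjoint linear system. Nested methods approximate both with inner loops.

Liu, Liu, Yao, Zeng and Zhang [1] showed by a quadratic example that cutting these loops to one step can produce a wrong limit. Their method, BAGDC, stores the adjoint vector as a dual variable. For a strongly convex LL problem, it drives the smallest squared hypergradient norm to zero at rate $O(1/K)$ with constant step sizes [1, Theorem 3.3]. Closely related schemes appear in [2–5]. Recent analyses sharpen their dependence on the LL condition number [6, 7].

The other relevant parameter is the strong convexity constant $\sigma$ of the hyper-objective. For a well-conditioned quadratic LL problem, Ji and Liang [8] proved a lower bound of order $\sigma^{-1/2}$ and matched it, up to logarithms, with a nested method. BAGDC needs order $\sigma^{-1}$ iterations. Oracle lower bounds cannot explain this gap, because they also apply to nested methods.

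### 1.1 Motivations and Contributions

LL vectors are often the expensive ones to store, since each has the size of a trained model. This suggests the following question.

*Can BAGDC be accelerated without inner loops, and how many LL vectors does acceleration require?*

We answer it for quadratic problems with a fixed LL condition number, and for the stable constant-coefficient methods of Definition 2.1.

- **A lower bound for every memory size.** With $r$ LL vectors, the convergence factor is at least $1-O(\sigma^{2/r})$. The coefficients and the number of UL vectors are unrestricted. For $r\le3$, this is polynomially stronger than the oracle bound.
- **Matching methods.** BAGDC attains the bound for $r=2$. Algorithm 1 attains it for $r=3,4$. Further vectors do not improve the exponent.
- **Stationarity.** For a convex hyper-objective with bounded initial gap, reaching and keeping hypergradient norm $\varepsilon$ with polynomially bounded overshoot takes $\varepsilon^{-4/r+o(1)}$ iterations for $r=2,3,4$.

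Our model follows the view of algorithms as stationary linear iterations [9]. Stored vectors are also counted in the minimal-lifting results for operator splitting [10, 11], which concern whether a correct method exists. Three vectors suffice for acceleration under affine constraints when the objective is jointly strongly convex [12]. BLO does not provide joint convexity, and our hard instances do not have it.

The lower bound borrows two classical ideas: Nesterov's tridiagonal chain [13], and the fact that non-minimum-phase zeros slow down a feedback system [14]. The new step is to force such zeros using only the number of stored LL vectors.

## 2 Dual Correction with Limited Memory

Write $z=(x,y)\in\mathbb R^n\times\mathbb R^m$. We consider

$$
\min_x\ \varphi(x):=F(x,y^*(x)),\qquad y^*(x)=\arg\min_y f(x,y),
$$

with

$$
F(z)=\tfrac12z^\top Az+b^\top z,\qquad f(x,y)=\tfrac12y^\top Hy-y^\top(Bx+d).
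$$

The matrices $A$ and $H$ are symmetric. We fix $\kappa>1$ and assume

$$
\kappa^{-1}I\preceq H\preceq I,\qquad \|A\|\le1,\qquad\|B\|\le1. \tag{1}
$$

The multiplier is $v^*(x)=H^{-1}\nabla_yF(x,y^*(x))$. For $0<\sigma\le1/6$, let $\mathcal Q(\sigma)$ contain all such instances, in all dimensions, for which $\nabla^2\varphi\succeq\sigma I$ and the primal–dual solution satisfies $\|(x^*,y^*,v^*)\|\le1$.

**Definition 2.1.** An *$r$-vector method with $q$ calls* stores $r$ vectors in $\mathbb R^m$ and finitely many vectors in $\mathbb R^n$. One of the latter is the output $x_k$. All start at zero. Every iteration executes the same finite list of instructions, each of one of two types:

- form a linear combination, with fixed real coefficients, of available vectors from the same space;
- evaluate $\nabla F$ or $\nabla f$ at an available pair $(x,y)$, or multiply such a pair by $\nabla^2F$ or $\nabla^2f$.

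At most $q$ instructions are of the second type. Temporary vectors are unlimited, but are discarded after the iteration. The list may depend on $\sigma$, $\kappa$ and a target accuracy. It may not depend on the instance or its dimension.

An iteration is therefore an affine map $s_{k+1}=\mathcal T(s_k)$ of the stored state. The method is *stable* if the linear part of $\mathcal T$ has spectral radius at most $1$ on every instance of the class. Its worst-case error and convergence factor are

$$
e_k=\sup_{\mathcal Q(\sigma)}\|x_k-x^*\|,\qquad \rho=\limsup_{k\to\infty}e_k^{1/k}.
$$

Each $e_k$ is finite, because the optimality conditions bound $b$ and $d$.

### 2.1 The Obstacle and a Counter-Example

With no aggregation and with unit LL and dual steps, BAGDC is the 2-vector method

$$
\begin{aligned}
y_{k+1}&=y_k-\nabla_yf(x_k,y_k),\\
v_{k+1}&=v_k+\nabla_yF(x_k,y_{k+1})-Hv_k,\\
x_{k+1}&=x_k-\alpha\big(\nabla_xF(x_k,y_{k+1})+B^\top v_{k+1}\big).
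\end{aligned} \tag{2}
$$

A natural attempt at acceleration adds $\theta(x_k-x_{k-1})$ to the last line, with $\theta\in[0,1]$. This uses no further LL memory, but it fails.

**Example 1 (Counter-Example).** Let $\sigma<1/8$, $t\in\{0,1/2\}$, and

$$
F=\tfrac12(\sigma+t)x^2-\tfrac t2xy,\qquad f=\tfrac14y^2-\tfrac12xy .
$$

Both instances have $\varphi(x)=\sigma x^2/2$. Substituting iterates proportional to $\mu^k$ gives the eigenvalue equation

$$
(\mu-1)\Big(1-\frac\theta\mu+\frac{\alpha t}{2\mu-1}\Big)+\alpha\sigma=0 .
$$

If $\alpha\ge32\sigma$, take $t=1/2$. The left side is positive at $1$ and negative at $1-4\sigma$, so there is a root in between. If $0<\alpha<32\sigma$, take $t=0$. The two roots then satisfy $(1-\mu_1)(1-\mu_2)=\alpha\sigma<32\sigma^2$. Hence every choice of $(\alpha,\theta)$ has spectral radius at least $1-6\sigma$ on one of the two instances.

The vectors $y_k$ and $v_k$ lag behind their moving targets, and this lag acts as friction on $x_k$. Theorem 3.1 shows that no 2-vector method with a bounded number of calls overcomes it.

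### 2.2 A Single-Level View and Inertial Dual Correction

As in [1], we regard BLO as minimizing $F$ subject to $\nabla_yf=0$. The constraint Jacobian is $J=[-B,\ H]$, and $\kappa^{-2}I\preceq JJ^\top\preceq2I$. Define

$$
P=\tfrac12\sum_{i=0}^{N-1}\big(I-\tfrac12JJ^\top\big)^i,\qquad N=\lceil12\kappa^2\rceil .
$$

The eigenvalues of $PJJ^\top$ lie in $[1-\frac1{400},1]$. Applying $P$ takes $O(\kappa^2)$ Hessian–vector products, independently of $\sigma$ and of the accuracy.

> **Algorithm 1: Inertial dual correction, $r\in\{3,4\}$**
>
> **Parameters:** $\sigma'=\sigma/(1+\kappa^2)$. For $r=3$, $\alpha=(\sigma')^{1/3}/400$. For $r=4$, $\alpha$ is a sufficiently small absolute constant. Set $\gamma=\sqrt{\alpha\sigma'}$.
>
> **For** $k=0,1,\dots$:
>
> 1. $\hat z_k=z_k+(1-\gamma)(z_k-z_{k-1})$.
> 2. $\hat v_k=v_k$ if $r=3$, and $\hat v_k=2v_k-v_{k-1}$ if $r=4$.
> 3. $z_{k+1}=\hat z_k-\alpha\nabla F(\hat z_k)-J^\top\big(\hat v_k+P\nabla_yf(\hat z_k)\big)$.
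> 4. $v_{k+1}=\hat v_k+P\nabla_yf(z_{k+1})$.

Two comments explain the design.

- The stored LL vectors are $y_k,y_{k-1},v_k$ and, for $r=4$, also $v_{k-1}$. Here $v_k$ estimates the scaled multiplier $-\alpha v^*$.
- The components are classical: the method of multipliers [15], Nesterov extrapolation [13], and polynomial preconditioning of the constraint as in [12]. For $r=4$ the multiplier is a double integrator, the standard device for following a ramp without lag [16]. Our contribution is the tuning and the analysis for indefinite $A$.

## 3 Theoretical Investigation

Proofs are in the Supplemental Material. Unless stated otherwise, $c,C>0$ depend only on $\kappa$.

### 3.1 General Results for a Strongly Convex Hyper-Objective

For integers $r,q\ge1$, put

$$
p=(r+2)q+2,\qquad \Lambda=\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^{p},\qquad
\bar u=16\big(1024(p+1)^2\Lambda\big)^{1/r}\sigma^{2/r}. \tag{3}
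$$

All lower bounds beyond the classical one follow from the next statement.

**Proposition 3.1.** Fix a stable $r$-vector method with $q$ calls on $\mathcal Q(\sigma)$, and suppose $\bar u\le1/2$. For every $j\ge1$ there are an instance in $\mathcal Q(\sigma)$, with $d=0$ and $\nabla_yF(0)=0$, and a random index $\tau\ge0$ such that

$$
\mathbb E\|x_\tau-x^*\|\ge\frac{3^{-j}}{6\kappa}. \tag{4}
$$

Moreover, for all integers $K\ge0$ and all $\eta\in(0,1)$,

$$
\Pr(\tau<K)\le\binom Kj\bar u^{\,j},\qquad \mathbb E\,\eta^\tau\le\Big(\frac{\bar u}{1-\eta}\Big)^j. \tag{5}
$$

**Theorem 3.1.** Every stable $r$-vector method with $q$ calls on $\mathcal Q(\sigma)$ satisfies

$$
1-\rho\le\min\{3\bar u,\ 2q\sqrt\sigma\}.
$$

Suppose also that $\bar u\le1/2$ and $0<\varepsilon\le(36\kappa)^{-2}$. If $e_k\le\varepsilon^{-\nu}$ for all $k$, where $\nu\ge0$, and $e_k\le\varepsilon$ for all $k\ge K$, then

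$$
K\ge c_\nu\,\bar u^{-1}\log(1/\varepsilon),
$$

where $c_\nu>0$ depends only on $\nu$.

**Theorem 3.2.** Use BAGDC (2) with a sufficiently small $\alpha=\alpha(\kappa)$ for $r=2$, and Algorithm 1 for $r=3,4$. These are stable $r$-vector methods on $\mathcal Q(\sigma)$, with at most $q_0=O(\kappa^2)$ calls, and

$$
e_k\le C\sigma^{-4/3}\big(1-c\sigma^{2/r}\big)^k .
$$

For fixed $\kappa$, $r$ and $q\ge q_0$, the two theorems determine the optimal order.

| Stored LL vectors | Optimal order of $(1-\rho)^{-1}$ | Attained by |
|---|---|---|
| $2$ | $\sigma^{-1}$ | BAGDC |
| $3$ | $\sigma^{-2/3}$ | Algorithm 1, $r=3$ |
| $\ge4$ | $\sigma^{-1/2}$ | Algorithm 1, $r=4$ |

By (3), a method with $r\le3$ and $1-\rho\ge c\sqrt\sigma$ needs $q=\Omega(\log(1/\sigma))$ calls per iteration. Within this model, full acceleration therefore requires either a fourth vector or an inner loop of growing length.

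### 3.2 Special Discussion of Hypergradient Stationarity

Let $\mathcal Q_0$ contain the instances satisfying (1) with

$$
\nabla^2\varphi\succ0,\qquad d=0,\qquad\nabla_yF(0)=0,\qquad\varphi(0)-\min\varphi\le1 .
$$

No strong convexity constant is prescribed. On this class the Lyapunov function of [1] starts within $1$ of its minimum.

**Theorem 3.3.** Fix $\kappa$, $r\in\{2,3,4\}$, $q\ge q_0$ and $\nu\ge4$. Let $K_r(\varepsilon)$ be the least $K$ for which some stable $r$-vector method with $q$ calls guarantees, throughout $\mathcal Q_0$,

$$
\|\nabla\varphi(x_k)\|\le\varepsilon^{-\nu}\quad(k\ge0),\qquad\|\nabla\varphi(x_k)\|\le\varepsilon\quad(k\ge K).
$$

Then $K_r(\varepsilon)=\varepsilon^{-4/r+o(1)}$ as $\varepsilon\to0$.

For the squared norm, the corresponding rates are $K^{-1}$, $K^{-3/2}$ and $K^{-2}$, up to $K^{o(1)}$ factors. The first has the exponent of [1, Theorem 3.3]. Our criterion requires the accuracy to persist, whereas that theorem concerns the best iterate. We do not claim a best-iterate lower bound.

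## 4 Conclusion

For stable constant-coefficient linear-span methods on quadratic BLO, with a bounded number of calls per step, the number of stored LL vectors determines the optimal exponent of $\sigma$. BAGDC is optimal for its memory, and each of the next two vectors gives a polynomial improvement.

The lower bounds apply to every problem class that contains our quadratics. The upper bounds are proved for quadratics only. We have not optimized the dependence on $\kappa$, and the results do not cover adaptive or time-varying coefficients.

---

# Supplemental Material

## A Proof of Proposition 3.1

We build a chain with $j$ links. Each link couples two neighbouring coordinates of $\varphi$ with strength $\sigma$, yet transmits nothing to one discounted average of the iterates.

Let $\lambda_0,\dots,\lambda_p$ be the extremal points of the degree-$p$ Chebyshev polynomial on $[1/\kappa,1]$. Every polynomial $\Phi$ of degree at most $p$ satisfies

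$$
|\Phi(0)|\le\Lambda\max_i|\Phi(\lambda_i)|. \tag{6}
$$

Indeed, the Lagrange weights at $0$ alternate in sign, so their absolute values sum to $T_p(\frac{\kappa+1}{\kappa-1})\le\Lambda$. Put $g=1/(8(p+1))$.

### A.1 One link

**Lemma A.1.** Let $h$ and $U$ be real polynomial matrices of sizes $r\times r$ and $r\times2$, with degrees at most $q$. Suppose

$$
0<|\det h(\lambda_i)|\le2^r\ \text{ for all } i,\qquad|\det h(0)|\ge(\bar u/8)^r .
$$

Let $\mathcal V$ be the space of sequences $(\xi_i)_{i=0}^p$ in $\mathbb R^2$ of the form

$$
\xi_i^\top=(Lh^{-1}U+Q)(\lambda_i),
$$

where $L$ and $Q$ are polynomial rows of degree at most $q$. Then there are $2\times2$ matrices $\Omega_i$ with

$$
\|\Omega_i\|\le\frac g4,\qquad\sum_i\Omega_i\xi_i=0\ \ \text{for all }\xi\in\mathcal V,\qquad\sum_i\frac{(\Omega_i)_{12}+(\Omega_i)_{21}}{\lambda_i}=-\sigma. \tag{7}
$$

*Proof.* Let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$. For $a=1,2$, let $\delta_a$ be the distance from $(\mathbf e_a/\lambda_i)_i$ to $\mathcal V$ in the norm $\max_i\|\xi_i\|$. Stack the polynomial rows of two best approximations into matrices $L$ and $Q$, and set

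$$
\Delta(\lambda)=I_2-\lambda(Lh^{-1}U+Q)(\lambda).
$$

Row $a$ of $\Delta(\lambda_i)$ has norm at most $\lambda_i\delta_a\le\delta_a$. Hence $|\det\Delta(\lambda_i)|\le\delta_1\delta_2$. By the Schur complement formula,

$$
\Phi:=\det\begin{pmatrix}h&U\\ \lambda L&I_2-\lambda Q\end{pmatrix}=\det h\cdot\det\Delta .
$$

This is a polynomial of degree at most $rq+2(q+1)=p$, and $\Phi(0)=\det h(0)$. Inequality (6) gives

$$
(\bar u/8)^r\le2^r\Lambda\,\delta_1\delta_2 .
$$

By (3), some $a$ has $\delta_a\ge32(p+1)\sigma=4\sigma/g$.

By duality for the distance to a subspace, there are $\omega_i\in\mathbb R^2$ with

$$
\sum_i\|\omega_i\|=1,\qquad\sum_i\omega_i^\top\xi_i=0\ \text{ on }\mathcal V,\qquad\sum_i\omega_i^\top\mathbf e_a/\lambda_i=\delta_a .
$$

The matrices $\Omega_i=-(\sigma/\delta_a)\,\mathbf e_{3-a}\omega_i^\top$ satisfy (7). ∎

### A.2 The family of instances

Take $n=j+1$, and call the coordinates $x[0],\dots,x[j]$ *sites*. Link $\ell\in\{1,\dots,j\}$ is a family $(\Omega_{i\ell})_{i=0}^p$ of $2\times2$ matrices. It is either zero or satisfies the first and third conditions of (7).

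Let $\Gamma_i$ be the symmetric $2n\times2n$ block tridiagonal matrix with diagonal blocks $gI_2$ and with $(\ell,\ell-1)$ block $\Omega_{i\ell}$. Then $\frac g2I\preceq\Gamma_i\preceq\frac{3g}2I$.

Stack $\Gamma_0^{1/2},\dots,\Gamma_p^{1/2}$ vertically. The resulting matrix has $m=2n(p+1)$ rows and two columns per site. The first column of each pair goes into $B$, and the second into a matrix $E$. Define

$$
H=\operatorname{diag}(\lambda_0I_{2n},\dots,\lambda_pI_{2n}),\qquad d=0,\qquad
F=\frac{3\sigma}2\|x\|^2+y^\top Ex-\frac\sigma{2\kappa}x[0].
$$

**Membership in $\mathcal Q(\sigma)$.** Since $\|\sum_i\Gamma_i\|\le3/16$, we have $\|B\|,\|E\|\le1/2$ and $\|A\|\le3\sigma+1/2\le1$. Moreover,

$$
\nabla^2\varphi=3\sigma I+B^\top H^{-1}E+E^\top H^{-1}B=\sigma(3I-S),
$$

where $S$ is the adjacency matrix of the nonzero links. Thus $\nabla^2\varphi\succeq\sigma I$ and $\|x^*\|\le1/(2\kappa)$. It follows that $\|y^*\|,\|v^*\|\le1/4$. Every instance of the family therefore lies in $\mathcal Q(\sigma)$.

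If all links are nonzero, the Neumann series of $(3I-S)^{-1}$ has nonnegative terms and gives

$$
x^*[j]\ge3^{-j}/(6\kappa). \tag{8}
$$

**Coordinates.** Write an LL vector uniquely as $y=(\Gamma_i^{1/2}\xi_i)_i$, and split $\xi_i$ into site components $\xi_{i\ell}\in\mathbb R^2$. In these coordinates:

- $H$ multiplies $\xi_{i\ell}$ by $\lambda_i$;
- $Bx+Ex'$ has components $\xi_{i\ell}=(x[\ell],x'[\ell])^\top$;
- the pair $\big((B^\top y)[\ell],(E^\top y)[\ell]\big)^\top$ equals

$$
\sum_i\big(g\,\xi_{i\ell}+\Omega_{i\ell}\,\xi_{i,\ell-1}+\Omega_{i,\ell+1}^\top\,\xi_{i,\ell+1}\big). \tag{9}
$$

Terms with out-of-range indices are omitted. The links affect the method only through (9).

**The form of an iteration.** Let $y^1,\dots,y^r$ be the stored LL vectors. By induction over the instructions, every LL vector formed in one iteration equals

$$
\sum_{a=1}^rL_a(H)y^a+\sum_{l=0}^{q}H^l\big(Bx^{(l)}+E\tilde x^{(l)}\big) \tag{10}
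$$

for some UL vectors $x^{(l)},\tilde x^{(l)}$. The polynomials $L_a$ have degree at most $q$ and depend only on the instruction list.

For the $r$ vectors stored at the end of the iteration, these polynomials form an $r\times r$ matrix $R(\lambda)$. On the scalar instance $H=\lambda_i$, $B=0$, $d=0$, $F=3\sigma x^2/2$, the LL state evolves by $R(\lambda_i)$. Stability places the eigenvalues of $R(\lambda_i)$ in the closed unit disc. Hence, for $u\in(0,1)$, the matrix

$$
h_u(\lambda)=I-(1-u)R(\lambda)
$$

satisfies $0<|\det h_u(\lambda_i)|\le2^r$.

**Choice of discounts.** We have

$$
\det h_u(0)=(1-u)^r\det\big((1-u)^{-1}I-R(0)\big).
$$

As $u$ ranges over $(0,\bar u]$, the number $(1-u)^{-1}$ covers an interval of length at least $\bar u$. By Chebyshev's theorem, the modulus of a monic polynomial of degree $r$ has supremum at least $2(\bar u/4)^r$ on such an interval. Also $1-u\ge1/2$. By continuity, we can choose distinct $u_1,\dots,u_j\in(0,\bar u]$ with

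$$
|\det h_{u_\ell}(0)|\ge(\bar u/8)^r .
$$

### A.3 Inserting the links

For $u\in(0,1)$, define the discounted average

$$
\bar s(u)=u\sum_{k\ge0}(1-u)^ks_k .
$$

Stability ensures absolute convergence. Since $s_0=0$ and $\mathcal T$ is affine, $\bar s(u)$ solves

$$
\bar s=(1-u)\mathcal T(\bar s). \tag{11}
$$

Stability also makes this solution unique.

Say that $u_\ell$ is *blocked* if $\bar s(u_\ell)$, and every vector formed while executing one iteration from it, vanish on all sites $\ge\ell$.

Start with all links zero. Suppose that links $1,\dots,\ell-1$ have been inserted and $u_1,\dots,u_{\ell-1}$ are blocked. Link $\ell$ is still zero, and the only constant term is at site $0$. So $u_\ell$ is currently blocked too. We insert link $\ell$ while preserving all these properties.

Let $X_i\in\mathbb R^{r\times2}$ have as its rows the components $\xi_{i,\ell-1}^\top$ of the $r$ LL vectors in $\bar s(u_\ell)$. Equations (10) and (11) give

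$$
h_{u_\ell}(\lambda_i)X_i=U(\lambda_i)
$$

for a polynomial matrix $U$ of degree at most $q$. Apply Lemma A.1 to $h_{u_\ell}$ and $U$, and use the resulting matrices as link $\ell$. By (10), every LL vector formed from $\bar s(u_\ell)$ in the old instance has its site-$(\ell-1)$ components in $\mathcal V$.

Fix $\ell'\le\ell$, and execute one iteration in the new instance from the old coordinates of $\bar s(u_{\ell'})$. The new link adds two terms to (9).

1. At site $\ell-1$ it adds $\sum_i\Omega_{i\ell}^\top\xi_{i\ell}$. For every LL vector of the old execution this is zero, because $\xi_{i\ell}=0$.
2. At site $\ell$ it adds $\sum_i\Omega_{i\ell}\xi_{i,\ell-1}$. For $\ell'=\ell$ this is zero by (7). For $\ell'<\ell$ it is zero because $\xi_{i,\ell-1}=0$.

By induction over the instructions, the two executions have identical coordinates. The old coordinates therefore solve (11) in the new instance. By uniqueness, they represent its discounted average. Thus $u_1,\dots,u_\ell$ remain blocked.

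After all $j$ links have been inserted,

$$
\sum_{k\ge0}(1-u_\ell)^k\,x_k[j]=0,\qquad\ell=1,\dots,j. \tag{12}
$$

### A.4 The random index

Let $\tau+1$ be the sum of $j$ independent geometric variables on $\{1,2,\dots\}$ with success probabilities $u_1,\dots,u_j$. Then

$$
\mathbb E\,\eta^\tau=\eta^{j-1}\prod_{\ell=1}^j\frac{u_\ell}{1-(1-u_\ell)\eta}. \tag{13}
$$

This rational function is strictly proper and has simple poles. By partial fractions, the sequence $(\Pr(\tau=k))_{k\ge0}$ is a linear combination of the sequences $((1-u_\ell)^k)_{k\ge0}$. Hence (12) gives $\mathbb E\,x_\tau[j]=0$. Together with (8), this proves (4).

There are $\binom Kj$ tuples of $j$ positive integers with sum at most $K$, and each has probability at most $\bar u^j$. This proves the first bound in (5). The second follows from (13). ∎

## B Proof of Theorem 3.1

**The bound $3\bar u$.** It is trivial if $\bar u>1/2$ or $\rho\ge1$. Otherwise, take $\eta\in(\rho,1)$. There is a finite $M$ with $e_k\le M\eta^k$ for all $k$. Proposition 3.1 gives

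$$
\frac{3^{-j}}{6\kappa}\le M\Big(\frac{\bar u}{1-\eta}\Big)^j\qquad\text{for every }j .
$$

Letting $j\to\infty$ yields $1-\eta\le3\bar u$. Now let $\eta\downarrow\rho$.

**The bound $2q\sqrt\sigma$.** This is the classical argument. Take $f=y^2/2$ and $F=\lambda(x^2/2-x)$ with $\lambda\in[\sigma,1]$. Then $x^*-x_k$ is a polynomial in $\lambda$ of degree at most $qk$, equal to $1$ at $\lambda=0$. Chebyshev's extremal property gives

$$
e_k\ge\Big(\frac{1-\sqrt\sigma}{1+\sqrt\sigma}\Big)^{qk},
$$

so $\rho\ge1-2q\sqrt\sigma$.

**The iteration bound.** Take $j=\lfloor\log_3(1/(12\kappa\varepsilon))\rfloor$. Then $j\ge\frac12\log_3(1/\varepsilon)$, so $\varepsilon^{1/j}\ge1/9$. From (4), (5) and $\binom Kj\le(3K/j)^j$,

$$
2\varepsilon\le\varepsilon+\varepsilon^{-\nu}(3K\bar u/j)^j .
$$

Therefore $K\ge9^{-1-\nu}j/(3\bar u)$. ∎

## C Proof of Theorem 3.2

### C.1 Two vectors

We use a Lyapunov argument of the kind in [1]. Put

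$$
E_k=2\kappa\|y_k-y^*(x_k)\|+\|v_k-v^*(x_k)\| .
$$

From (2),

$$
\begin{aligned}
\|y_{k+1}-y^*(x_k)\|&\le(1-\kappa^{-1})\|y_k-y^*(x_k)\|,\\
\|v_{k+1}-v^*(x_k)\|&\le(1-\kappa^{-1})\|v_k-v^*(x_k)\|+\|y_k-y^*(x_k)\| .
\end{aligned}
$$

The maps $y^*$, $v^*$ and $\nabla\varphi$ are $C$-Lipschitz. Hence $E_{k+1}\le(1-\frac1{2\kappa})E_k+C\|x_{k+1}-x_k\|$, and the UL direction differs from $\nabla\varphi(x_k)$ by at most $CE_k$. For small $\alpha$, Young's inequality and the descent lemma give

$$
\begin{aligned}
E_{k+1}^2&\le\big(1-\tfrac1{4\kappa}\big)E_k^2+C\alpha^2\|\nabla\varphi(x_k)\|^2,\\
\varphi(x_{k+1})&\le\varphi(x_k)-\tfrac\alpha2\|\nabla\varphi(x_k)\|^2+C\alpha E_k^2 .
\end{aligned}
$$

Let $V_k=\varphi(x_k)-\min\varphi+E_k^2$. After decreasing $\alpha(\kappa)$ if necessary,

$$
V_{k+1}\le V_k-\tfrac\alpha4\|\nabla\varphi(x_k)\|^2-\tfrac1{8\kappa}E_k^2\le(1-\alpha\sigma/2)V_k .
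$$

This holds from every initial state, so the method is stable. From the zero state, $V_0\le C$. Thus $e_k\le C\sigma^{-1/2}(1-\alpha\sigma/4)^k$.

### C.2 A scalar estimate

For a complex variable $\zeta$, write

$$
D=1-\zeta,\qquad\psi=D(D+\gamma\zeta),\qquad\chi_a=a+(1-a)\psi .
$$

**Lemma C.1.** If $0<\gamma^2\le a\le1/100$ and $|\zeta|\le1+\gamma/4$, then

$$
|\chi_a|\ge\tfrac1{16}(a+\gamma)\big(|D|+\sqrt a\big).
$$

*Proof.* Factor $\chi_a=(1-\mu_1\zeta)(1-\mu_2\zeta)$. The numbers $1-\mu_1$ and $1-\mu_2$ have product $a$ and sum $2a+\gamma(1-a)\le1.2\sqrt a$. They are therefore complex conjugates of modulus $\sqrt a$, and $|\mu_1-\mu_2|\ge1.6\sqrt a$.

Also $|\mu_i|=\sqrt{(1-a)(1-\gamma)}\le1-(a+\gamma)/2$. Each factor thus has modulus at least $(a+\gamma)/4$.

Let $X$ be the larger modulus. Subtracting the two factors gives $\sqrt a|\zeta|\le1.25X$. From $D=(1-\mu_1\zeta)-(1-\mu_1)\zeta$ we get $|D|\le2.25X$. Finally, $\sqrt a\le\sqrt a(|\zeta|+|D|)\le1.5X$. So $|D|+\sqrt a\le4X$. ∎

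### C.3 Three and four vectors

Assume $\alpha\le1/400$. Since $\nabla F(z^*)=J^\top v^*$, Algorithm 1 has the fixed point $(z^*,-\alpha v^*)$. Start from an arbitrary state at distance $E_0$ from the corresponding fixed state.

**Reduction to the tangent space.** Decompose $\mathbb R^{n+m}=\ker J\oplus(\ker J)^\perp$, and use block indices $1$ and $2$. Vectors in $\ker J$ have the form $(x,H^{-1}Bx)$, so $\sigma'I\preceq A_{11}\preceq I$.

Let $G$ be the restriction of $J^\top PJ$ to the second subspace. It is symmetric, with eigenvalues in $[1-\frac1{400},1]$.

Let $(Z_1,Z_2)$ be the generating function $\sum_{k\ge0}(z_k-z^*)\zeta^k$. Let $Y$ be that of $G^{-1}J^\top(v_k+\alpha v^*)$, a sequence whose norm is equivalent to that of the multiplier error. Write $\equiv$ for equality up to a polynomial of bounded degree with coefficients of norm at most $CE_0$.

Step 4 gives $Z_2\equiv D^{r-2}Y$. Substituting this in Step 3 gives

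$$
\begin{pmatrix}\psi I+\alpha(1-\psi)A_{11}&\alpha(1-\psi)D^{r-2}A_{12}\\ \alpha(1-\psi)A_{21}&W\end{pmatrix}
\begin{pmatrix}Z_1\\Y\end{pmatrix}\equiv0, \tag{14}
$$

where

$$
W=G+D^{r-2}\psi(I-G)+\alpha D^{r-2}(1-\psi)A_{22}.
$$

For $|\zeta|\le2$ we have $|D|\le3$ and $|\psi|\le9$. Thus $\|W-I\|\le\frac{82}{400}+90\alpha<\frac12$, and $\|W^{-1}\|\le2$. The Schur complement in (14) is

$$
\Sigma=\psi I+\alpha(1-\psi)A_{11}-\alpha^2(1-\psi)^2D^{r-2}A_{12}W^{-1}A_{21}.
$$

We claim that every complex unit vector $\xi$ satisfies

$$
|\xi^*\Sigma\xi|\ge\gamma^2/32\qquad\text{for }|\zeta|\le1+\gamma/4. \tag{15}
$$

Put $a=\alpha\,\xi^*A_{11}\xi\in[\gamma^2,\alpha]$. The first two terms of $\Sigma$ contribute exactly $\chi_a$.

**The case $r=3$.** The last term contributes at most $200\alpha^2|D|$ in modulus. The parameters give $200\alpha^2=\gamma/40$. By Lemma C.1, this contribution is at most $|\chi_a|/2$, and $|\chi_a|\ge\gamma^2/16$. This proves (15).

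**The case $r=4$.** All implied constants in this paragraph are absolute. The matrix $(1-\psi)^2A_{12}W^{-1}A_{21}$ has bounded derivative on $|\zeta|\le2$. At $\zeta=1$ it equals the positive semidefinite matrix $A_{12}G^{-1}A_{21}$. Consequently,

$$
\xi^*\Sigma\xi=\chi_a-\theta D^2+O(\alpha^2|D|^3),
$$

where $\theta=\alpha^2\xi^*A_{12}G^{-1}A_{21}\xi$ is *real* and lies in $[0,2\alpha^2]$.

Set $a'=a/(1-\theta)\in[\gamma^2,1/100]$. Using $D^2=\psi-\gamma\zeta D$, we obtain

$$
\xi^*\Sigma\xi=(1-\theta)\chi_{a'}+O\big(\alpha^2(\gamma|D|+|D|^3)\big).
$$

Lemma C.1 gives $(a'+\gamma)|D|\le16|\chi_{a'}|$. Since $|\psi|\le2(|\chi_{a'}|+a')$, it also gives

$$
|D|^3\le|D|\big(|\psi|+2\gamma|D|\big)\le6|\chi_{a'}|+6(a'+\gamma)|D|\le102|\chi_{a'}| .
$$

Thus $\xi^*\Sigma\xi=(1+O(\alpha^2))\chi_{a'}$. A sufficiently small absolute $\alpha$ gives (15).

**Conclusion.** By (15), $\|\Sigma^{-1}\|\le32\gamma^{-2}$ on the closed disc $|\zeta|\le1+\gamma/4$. By (14), the functions $Z_1,Z_2,Y$ are analytic there and bounded by $C\gamma^{-2}E_0$. Cauchy's estimate bounds the state error at step $k$ by

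$$
C\gamma^{-2}(1+\gamma/4)^{-k}E_0 .
$$

The initial state was arbitrary, so the method is stable. For the zero state, $E_0\le C$. Finally, $\gamma$ has order $\sigma^{2/3}$ for $r=3$ and order $\sigma^{1/2}$ for $r=4$. ∎

## D Proof of Theorem 3.3

**Lower bound.** Put

$$
j=\big\lceil\sqrt{\log(1/\varepsilon)}\big\rceil,\qquad\sigma=(12\kappa3^j\varepsilon)^2=\varepsilon^{2-o(1)} .
$$

For small $\varepsilon$, we have $\sigma\le1/6$ and $\bar u\le1/2$. Stability depends only on the matrices of an instance, so a method stable on $\mathcal Q_0$ is stable on $\mathcal Q(\sigma)$.

Take the instance built in Section A and multiply its linear term by $\sigma^{-1/2}$. This multiplies the solution and all iterates by the same factor. The initial gap is now at most $1/(8\kappa^2)$, so the new instance lies in $\mathcal Q_0$. Since $\|\nabla\varphi(x)\|\ge\sigma\|x-x^*\|$, inequalities (4) and (5) give

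$$
2\varepsilon=\frac{\sqrt\sigma\,3^{-j}}{6\kappa}\le\mathbb E\|\nabla\varphi(x_\tau)\|\le\varepsilon+\varepsilon^{-\nu}(K\bar u)^j .
$$

Hence $K\ge\varepsilon^{(1+\nu)/j}/\bar u=\varepsilon^{-4/r+o(1)}$.

**Upper bound.** Put $\sigma=\varepsilon^2/16$, and apply the method of Theorem 3.2 to the UL objective $\frac12F+\frac\sigma2\|x\|^2$. Its oracle is obtained from that of $F$ by linear combinations.

The regularized minimizer $\tilde x$ satisfies

$$
\|\tilde x\|\le\sigma^{-1/2},\qquad\|\nabla\varphi(\tilde x)\|=2\sigma\|\tilde x\|\le\varepsilon/2 .
$$

The associated primal–dual solution has norm at most $C/\varepsilon$. After rescaling, Theorem 3.2 gives

$$
\|\nabla\varphi(x_k)\|\le\varepsilon/2+C\varepsilon^{-11/3}\big(1-c\varepsilon^{4/r}\big)^k .
$$

For small $\varepsilon$, the right side never exceeds $\varepsilon^{-4}$. It is at most $\varepsilon$ for all $k\ge C\varepsilon^{-4/r}\log(1/\varepsilon)$. ∎
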